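\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\txi}{\tilde\xi}
\newcommand{\bw}{\bar\omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Last-iterate convergence rates of the inexact symmetric proximal ADMM for tame separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
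\maketitle

\begin{abstract}
Adona and Gon\c calves introduced a symmetric proximal alternating direction method of multipliers (ADMM) with a relative error criterion, and proved that the best of its first $k$ iterates has residual $\cO(1/\sqrt k)$. We strengthen this theorem for objective functions that are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. The algorithm, the error tolerances and the domain of the acceleration parameters are unchanged. First, although relative errors destroy the monotonicity of the residuals, the $\cO(1/\sqrt k)$ bound holds at the last iterate, up to a factor independent of the constraint data, the initial point and the errors. Second, along every run, the residual and the objective error of the last iterate are $\cO(k^{-\nu})$ for some $\nu>1$. Under a H\"older error bound with exponent $\alpha$ one can take $\nu=1/(1-\alpha)$, which is sharp. Without definability, no rate better than $o(1/\sqrt k)$ holds on every instance, even in fixed dimension.
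\end{abstract}

\section{Introduction}\label{sec:int}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, and $\mathbb S^n_+$ for the cone of symmetric positive semidefinite $n\times n$ matrices. For $Q\in\mathbb S^n_+$, we put $\norm{x}_Q^2=\inner{Qx}{x}$ and denote the associated distance to a set by $\dist_Q$. The dyadic intervals are $I_j=[2^j,2^{j+1}]$, $j\in\mathbb Z$, and $\Var_j$ is the total variation of a function over $I_j$.

We are concerned with the problem
\begin{equation}\label{optl}
\min\{f(x)+g(y): Ax+By=b\},
\end{equation}
with proper closed convex functions $f$ on $\R^n$ and $g$ on $\R^p$, and data $A\in\R^{m\times n}$, $B\in\R^{m\times p}$, $b\in\R^m$. A point $(x,y,\gamma)$ has residual $(u,v,w)$ if
\begin{equation}\label{eq:res}
u\in\partial f(x)-A^*\gamma,\qquad v\in\partial g(y)-B^*\gamma,\qquad w=Ax+By-b.
\end{equation}

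The ADMM \cite{GM76,GM75} treats \eqref{optl} by minimizing the augmented Lagrangian in $x$ and in $y$ in turn. Its symmetric version \cite{Bai,HMY} updates the multiplier after each minimization, with stepsizes $\tau$ and $\theta$. The cases $\tau=0$, $\theta=1$ and $\tau=\theta<1$ give, respectively, the Fortin--Glowinski ADMM, the generalized ADMM and the strictly contractive Peaceman--Rachford method. Extending \cite{AGM}, Adona and Gon\c calves \cite{AG} allowed the first subproblem to be solved up to a fixed relative error. Let $R_k$ be the norm of the residual produced at iteration $k$. Their pointwise theorem \cite[Theorem 2.12]{AG} gives
\begin{equation}\label{eq:AG}
\min_{i\le k}R_i\le C\sqrt{\lambda_Md_0/k},
\end{equation}
where $\lambda_M$ is the largest eigenvalue of the metric $M$ of the method, and $d_0$ is the squared $M$-distance from the initial point to the primal-dual solution set. They also obtained an ergodic $\cO(1/k)$ rate, with $\eps$-subdifferentials in \eqref{eq:res}. The same two orders were later proved for an inertial relative-error ADMM in \cite{AlvesG}.

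For exact ADMMs, the pointwise order has been refined to $o(1/\sqrt k)$; see \cite{CLST,DY}. Chen, Sun, Yuan, Zhang and Zhao \cite{CSYZZ} constructed, for arbitrarily large $k$, a semialgebraic instance depending on $k$ on which both the last iterate and the ergodic average have residual $\Omega(1/\sqrt k)$. Faster rates are available if the iteration is modified by Halpern or momentum steps \cite{SYZZ}; see \cite{YLHLT} for an inexact scheme of this kind. For exact iterations of an averaged map satisfying a H\"older error bound with exponent $\alpha\in(0,1)$, Borwein, Li and Tam \cite{BLT} showed that the distance to the limit is $\cO(k^{-\alpha/(2(1-\alpha))})$.

We analyze the algorithm of \cite{AG}, unmodified and on its whole parameter domain, under one more hypothesis: $f$ and $g$ are definable in a polynomially bounded o-minimal structure. This covers linear, second-order cone and semidefinite programs, the LASSO, and the total variation problem solved in \cite{AG}. We prove the following.
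\begin{itemize}
\item The minimum in \eqref{eq:AG} can be removed: $R_k\le\mathcal C\sqrt{\lambda_Md_0/k}$ for every $k$ (Theorem~\ref{th:last}). The constant does not depend on the entries of $A$, $B$, $b$, on the penalty parameter and proximal matrices, on the initial point, or on the errors.
\item Along every run, $R_k=\cO(k^{-1/(1-\alpha)})$ for some $\alpha\in(0,1)$, and any H\"older error bound exponent may be used as $\alpha$ (Theorem~\ref{th:fast}). Thus residual $\rho$ is reached and maintained after $\cO(\rho^{-(1-\alpha)})$ iterations, with a constant depending on the run. The pointwise and ergodic counts in \cite{AG} are $\cO(\rho^{-2})$ and $\cO(\rho^{-1})$.
\end{itemize}

The main difficulty is that the error in each step may be as large as the step itself. The iterates are then not an orbit of a nonexpansive map, and the residual can increase. Nor is there a sufficient decrease of the objective, on which Kurdyka--\L ojasiewicz arguments rely \cite{ABS}. Our substitute is a mean value inequality (Theorem~\ref{th:mean}): each step length is at most a constant times the root mean square of the step lengths in any window centered at it.

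Section~\ref{sec:alg} states the method and proves the two rates. Section~\ref{sec:ex} gives examples on their sharpness, and Section~\ref{sec:fin} lists what remains open.

\section{Inexact symmetric proximal ADMM}\label{sec:alg}

The method of \cite{AG} can be written as follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.}

\smallskip
\textbf{Step 0.} Take $(x_0,y_0,\gamma_0)$, $\beta>0$, $\tilde\sigma,\hat\sigma\in[0,1)$, $G\in\mathbb S^n_+$, $H\in\mathbb S^p_+$, and $(\tau,\theta)$ with
\begin{equation}\label{def:Reg}
-1<\tau<1-\tilde\sigma,\quad\tau+\theta>0,\quad(1-\tau^2)(2-\tau-\theta-\tilde\sigma)>(1-\theta)^2(1-\tau-\tilde\sigma).
\end{equation}
Perform the next steps for $k=1,2,\dots$

\smallskip
\textbf{Step 1.} Find $\tx_k$ and $x_k$ such that, with $\tg_k:=\gamma_{k-1}-\beta(A\tx_k+By_{k-1}-b)$,
\begin{gather}
G(x_{k-1}-x_k)\in\partial f(\tx_k)-A^*\tg_k,\label{cond:inc}\\
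\norm{\tx_k-x_k}_G^2\le\frac{\tilde\sigma}{\beta}\norm{\tg_k-\gamma_{k-1}}^2+\hat\sigma\norm{\tx_k-x_{k-1}}_G^2.\label{cond:err}
\end{gather}

\textbf{Step 2.} Put $\gamma_{k-\frac12}:=\gamma_{k-1}-\tau\beta(A\tx_k+By_{k-1}-b)$.

\smallskip
\textbf{Step 3.} Let $y_k$ minimize $g(y)-\inner{\gamma_{k-\frac12}}{By}+\frac\beta2\norm{A\tx_k+By-b}^2+\frac12\norm{y-y_{k-1}}_H^2$.

\smallskip
\textbf{Step 4.} Put $\gamma_k:=\gamma_{k-\frac12}-\theta\beta(A\tx_k+By_k-b)$.
}}
\medskip

\begin{remark}
(a) For positive definite $G$, this is Algorithm 1 of \cite{AG}, and \eqref{def:Reg} is the domain called $\mathcal R_{\tilde\sigma}$ there. Allowing singular $G$ includes the classical ADMM. As in \cite{AG}, the subproblems are assumed solvable. A \emph{run} is any infinite sequence satisfying Steps 1--4.

(b) The residual need not decrease. Let $f(x)=x^2/2$, $G=1$, $\hat\sigma\ge4/9$, and let $A$, $B$, $b$, $g$ vanish. The choice $\tx_k=x_{k-1}/4$ is admissible and has residual $x_{k-1}/4$. An exact step after it has residual $3x_{k-1}/8$.
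\end{remark}

Let $T(x,y,\gamma)$ be the set of all $(u,v,w)$ satisfying \eqref{eq:res}. This operator is monotone, being a subdifferential plus a skew linear map. We work under two assumptions, the first of which is that of \cite{AG}.

\medskip
\noindent\textbf{Assumption 1.} The set $T^{-1}(0)$ is nonempty.

\smallskip
\noindent\textbf{Assumption 2.} The functions $f$ and $g$ are definable in a polynomially bounded o-minimal structure on the real field.
\medskip

The semialgebraic sets and the globally subanalytic sets form such structures, and ``definable'' may be read as ``semialgebraic'' throughout. Sets described by first-order formulas in definable data are definable. We also use the following facts; see \cite{vdD,vdDM} for (F1), (F2), (F4), and \cite{vdDS} for (F3). In (F2) and (F3), $\phi(a,\lambda)$ is a definable real function on a subset of $\R^l\times(0,\infty)$.
\begin{itemize}
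\item[(F1)] (Choice.) A definable family of nonempty sets has a definable selection.
\item[(F2)] (Uniform monotonicity.) There is $C$ such that, for each $a$, the domain of $\phi(a,\cdot)$ is a union of at most $C$ points and intervals on each of which $\phi(a,\cdot)$ is monotone.
\item[(F3)] (Preparation.) The domain of $\phi$ is covered by finitely many definable sets, on each of which $\phi(a,\lambda)=\phi_0(a)|\lambda-\lambda_0(a)|^{q}\phi_1(a,\lambda)$ for some $q\in\R$ and definable $\phi_0,\lambda_0,\phi_1$ with $|\phi_1-1|<1/2$.
\item[(F4)] (\L ojasiewicz inequality.) If $\phi_1,\phi_2$ are continuous definable functions on a compact set and $\phi_2^{-1}(0)\subset\phi_1^{-1}(0)$, then $|\phi_1|\le C|\phi_2|^\alpha$ for some $C>0$ and $\alpha\in(0,1)$.
\end{itemize}
Facts (F2) and (F3) have the following consequence.
\begin{itemize}
\item[(F5)] If $\phi>0$, there is $C$ such that, for each $a$, on all but at most $C$ of the dyadic intervals contained in its domain, $\phi(a,\cdot)$ is monotone and varies by a factor at most $C$.
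\end{itemize}
Indeed, discard each $I_j$ that contains an endpoint of a piece in (F2) or of a component of a fiber in (F3), or for which some $\lambda_0(a)$ lies in $[2^{j-1},2^{j+2}]$. On each remaining interval, $|\lambda-\lambda_0(a)|$ varies by a factor at most $3$.

\subsection{Auxiliary results}

Let $d=n+p+m$, and let $M\in\mathbb S^d_+$ be the matrix used in \cite{AG}, which is determined by
\[
\norm{(x,y,\gamma)}_M^2=\norm x_G^2+\norm y_H^2+(1-\tau)\beta\norm{By}^2+\frac{\norm{\gamma-\tau\beta By}^2}{(\tau+\theta)\beta}.
\]
Put $z_k=(x_k,y_k,\gamma_k)$, $\tz_k=(\tx_k,y_k,\tg_k)$, $d_0=\dist_M(z_0,T^{-1}(0))^2$, and
\[
(u_k,v_k,w_k)=M(z_{k-1}-z_k),\qquad R_k=\norm{(u_k,v_k,w_k)}.
\]
We pass to Euclidean coordinates by setting
\[
\xi_k=M^{1/2}z_k,\quad\txi_k=M^{1/2}\tz_k,\quad\omega_k=\xi_{k-1}-\xi_k,\quad e_k=\txi_k-\xi_k,\quad\hat e_k=\txi_k-\xi_{k-1}.
\]
Then $e_k=\hat e_k+\omega_k$ and $R_k\le\sqrt{\lambda_M}\norm{\omega_k}$. Finally, let
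\[
\Gamma=\operatorname{cl}\{(M^{1/2}z,\omega):M^{1/2}\omega\in T(z)\},\qquad Z=\{\xi:(\xi,0)\in\Gamma\}\supset M^{1/2}T^{-1}(0).
\]
Monotonicity of $T$ gives
\[
[P,P']:=\inner{\xi-\xi'}{\omega-\omega'}\ge0\qquad\text{for all }P=(\xi,\omega),\ P'=(\xi',\omega')\text{ in }\Gamma.
\]

The first lemma is essentially \cite[Theorems 2.4 and 2.10]{AG}, which place the method in the hybrid proximal extragradient framework \cite{GMM,SS}. We reprove it in the form we need.

\begin{lemma}\label{lem:hpe}
For $k\ge1$, we have $(u_k,v_k,w_k)\in T(\tz_k)$, and hence $P_k:=(\txi_k,\omega_k)\in\Gamma$. There are $c_0,C_0>0$, depending only on $(\tau,\theta,\tilde\sigma,\hat\sigma)$, and numbers $\eta_k\ge0$ with $\eta_0\le C_0d_0$, such that for $k\ge1$
\begin{align}
\norm{e_k}^2+\eta_k+c_0\norm{\omega_k}^2&\le\norm{\hat e_k}^2+\eta_{k-1},\label{hpe1}\\
\norm{e_k}^2+\eta_k&\le C_0\norm{\omega_k}^2.\label{hpe2}
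\end{align}
\end{lemma}

\begin{proof}
Let $p_k=B(y_k-y_{k-1})$, $q_k=-\beta(A\tx_k+By_k-b)$ and $\Delta_k=\norm{y_k-y_{k-1}}_H^2$. Then $\tg_k-\gamma_{k-1}=\beta p_k+q_k$ and $\gamma_k-\gamma_{k-1}=\tau\beta p_k+(\tau+\theta)q_k$. Step 3 gives
\begin{equation}\label{eq:subg}
B^*(\gamma_k+(1-\theta)q_k)-H(y_k-y_{k-1})\in\partial g(y_k).
\end{equation}
By the definition of $M$, we have $u_k=G(x_{k-1}-x_k)$, $v_k=B^*(\tau q_k-(1-\tau)\beta p_k)-H(y_k-y_{k-1})$ and $w_k=-q_k/\beta$. So the inclusion follows from \eqref{cond:inc} and \eqref{eq:subg}. Moreover,
\begin{align*}
\norm{\omega_k}^2&=\norm{x_k-x_{k-1}}_G^2+\Delta_k+(1-\tau)\beta\norm{p_k}^2+\tfrac{\tau+\theta}\beta\norm{q_k}^2,\\
\norm{\hat e_k}^2&=\norm{\tx_k-x_{k-1}}_G^2+\Delta_k+(1-\tau)\beta\norm{p_k}^2+\tfrac1{(\tau+\theta)\beta}\norm{(1-\tau)\beta p_k+q_k}^2,\\
\norm{e_k}^2&=\norm{\tx_k-x_k}_G^2+\tfrac1{(\tau+\theta)\beta}\norm{(1-\tau)\beta p_k+(1-\tau-\theta)q_k}^2.
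\end{align*}
The numbers $a_1=1-\tau-\tilde\sigma$, $a_2=2-\tau-\theta-\tilde\sigma$ and $a_3=a_1/(1+\tau)$ are positive by \eqref{def:Reg}, and \eqref{cond:err} yields
\begin{equation}\label{eq:diss}
\norm{\hat e_k}^2-\norm{e_k}^2\ge(1-\hat\sigma)\norm{\tx_k-x_{k-1}}_G^2+\Delta_k+a_1\beta\norm{p_k}^2+2a_1\inner{p_k}{q_k}+\tfrac{a_2}\beta\norm{q_k}^2.
\end{equation}
For $k\ge2$, monotonicity of $\partial g$ applied to \eqref{eq:subg} at $k$ and $k-1$ gives
\[
2(1+\tau)\inner{p_k}{q_k}\ge2(1-\theta)\inner{p_k}{q_{k-1}}-2\tau\beta\norm{p_k}^2+\Delta_k-\Delta_{k-1}.
\]
The last condition in \eqref{def:Reg} reads $(1-\tau)a_2>a_3(1-\theta)^2$. Hence there is $\eps\in(0,a_2)$, depending only on $(\tau,\theta,\tilde\sigma)$, such that
\[
(a_3(1-\tau)-\eps)\beta\norm{p_k}^2+2a_3(1-\theta)\inner{p_k}{q_{k-1}}+\tfrac{a_2-\eps}\beta\norm{q_{k-1}}^2\ge0.
\]
Set $\eta_k=a_3\Delta_k+(a_2-\eps)\norm{q_k}^2/\beta$ for $k\ge1$. The last three inequalities imply, for $k\ge2$,
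\[
\norm{\hat e_k}^2-\norm{e_k}^2+\eta_{k-1}-\eta_k\ge(1-\hat\sigma)\norm{\tx_k-x_{k-1}}_G^2+\Delta_k+\eps\beta\norm{p_k}^2+\tfrac\eps\beta\norm{q_k}^2.
\]
By \eqref{cond:err} and the triangle inequality,
\begin{align*}
\norm{x_k-x_{k-1}}_G&\le2\norm{\tx_k-x_{k-1}}_G+\beta^{-1/2}\norm{\beta p_k+q_k},\\
(1-\sqrt{\hat\sigma})\norm{\tx_k-x_k}_G&\le\norm{x_k-x_{k-1}}_G+\beta^{-1/2}\norm{\beta p_k+q_k}.
\end{align*}
The first bound gives \eqref{hpe1} for $k\ge2$, and the second gives \eqref{hpe2} for $k\ge1$.

With $\eta_0=\norm{e_1}^2+\eta_1+c_0\norm{\omega_1}^2$, inequality \eqref{hpe1} also holds for $k=1$. Let $\xi^*\in Z$. Since $\inner{\omega_1}{\txi_1-\xi^*}\ge0$ and $a_2+\tau+\theta=a_1+1+\tau$, inequality \eqref{eq:diss} gives
\[
2\inner{\omega_1}{\xi_0-\xi^*}\ge-2\inner{\omega_1}{\hat e_1}=\norm{\omega_1}^2+\norm{\hat e_1}^2-\norm{e_1}^2\ge\min\Big\{1,\frac{1+\tau}{\tau+\theta}\Big\}\norm{\omega_1}^2.
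\]
Thus $\eta_0\le C_0d_0$ after enlarging $C_0$.
\end{proof}

For $\xi^*\in Z$, we have $\norm{\xi_k-\xi^*}^2-\norm{\xi_{k-1}-\xi^*}^2=\norm{e_k}^2-\norm{\hat e_k}^2-2\inner{\omega_k}{\txi_k-\xi^*}$. Therefore
\begin{equation}\label{eq:fejer}
\norm{\xi_k-\xi^*}^2+\eta_k+c_0\norm{\omega_k}^2\le\norm{\xi_{k-1}-\xi^*}^2+\eta_{k-1}.
\end{equation}
Similarly, with $D_{ij}:=[P_i,P_j]\ge0$,
\begin{equation}\label{eq:pair}
\norm{\xi_i-\xi_j}^2+2D_{ij}=\norm{\xi_{i-1}-\xi_{j-1}}^2+\norm{e_i-e_j}^2-\norm{\hat e_i-\hat e_j}^2.
\end{equation}

As $(A,B,b,\beta,G,H)$ varies, the sets $\Gamma$ form a definable family. \emph{In the rest of this subsection, $C$ denotes constants that depend only on this family, on $c_0$ and $C_0$, and on the parameters $\delta$ and $K$ when present.} Whenever (F1), (F2) or (F5) is used, the parameter $a$ includes $(A,B,b,\beta,G,H)$. For integers $1\le t<N$, define
\[
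S(N,t)=\Big(\frac1t\sum_{|i-N|\le t}\norm{\omega_i}^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:chord}
If $N>4t$, $1\le h\le t$ and $|k-N|\le3t$, then
\[
\norm{\xi_{k+h}-\xi_k}^2+2\sum_{i=N-3t}^kD_{i,i+h}\le(4h^2+16C_0t)\,S(N,4t)^2.
\]
\end{lemma}

\begin{proof}
We have $\norm{\xi_{i+h}-\xi_i}^2\le h\sum_{l=1}^h\norm{\omega_{i+l}}^2$. By averaging, some $i_0\in[N-4t,N-3t)$ satisfies $\norm{\xi_{i_0+h}-\xi_{i_0}}^2\le4h^2S(N,4t)^2$. Sum \eqref{eq:pair} with $j=i+h$ over $i_0<i\le k$, and use \eqref{hpe2}.
\end{proof}

We next show that $\Gamma$ can resemble an undamped rotation at only boundedly many time scales. The resulting estimate is a scale-dependent form of angle-boundedness \cite{BB}. Its proof compares a configuration with a rescaled one, in the spirit of the argument of B\'enilan and Crandall \cite{BC} for homogeneous operators.

Let $s,\lambda>0$ and write $r=\lambda s$. An \emph{$(s,\lambda)$-triple} consists of points $P^i=(\xi^i,\omega^i)\in\Gamma$, $i=0,1,2$, with $\norm{\omega^i}\le s$ and $\norm{\xi^i-\xi^0}\le r$. We attach to it
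\begin{gather*}
W=\inner{\omega^1-\omega^0}{\xi^2-\xi^0},\qquad D=[P^0,P^1]+[P^0,P^2]+[P^1,P^2],\\
X=(\xi^0,\xi^1,\xi^2),\qquad U=\Big(\frac{\omega^0}s,\frac{\omega^1}s,\frac{\omega^2}s,\frac{\xi^1-\xi^0}r\Big).
\end{gather*}
Note that $|W|\le2sr$ and $\norm U\le2$. Given $\delta\in(0,1)$, we call the triple \emph{twisted} if $|W|\ge\delta sr$.

\begin{lemma}\label{lem:two}
Consider an $(s,\lambda)$-triple and an $(s',\lambda')$-triple, whose data carry primes. If $s'\le2s$ and $r'\le2r$, then
\[
\Big|\frac{s'}s-\frac{r'}r\Big|\,|W|\le3D+D'+8sr\norm{U-U'}+4\norm{X-X'}\big(|s-s'|+2s\norm{U-U'}\big).
\]
\end{lemma}

\begin{proof}
Let $\kappa=\norm{X-X'}(|s-s'|+2s\norm{U-U'})$ and $n_{ij}=[P'^i,P^j]\ge0$. Expanding the products gives
\[
n_{ij}+n_{ji}=[P^i,P^j]+[P'^i,P'^j]+\inner{\xi'^i-\xi^i}{\omega'^j-\omega^j}+\inner{\xi'^j-\xi^j}{\omega'^i-\omega^i},
\]
so $0\le n_{ij}\le[P^i,P^j]+[P'^i,P'^j]+2\kappa$. Consequently, the number
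\[
F':=\inner{\omega'^1-\omega'^0}{\xi^2-\xi^0}+\inner{\xi'^1-\xi'^0}{\omega^2-\omega^0}=(n_{10}+n_{02})-(n_{12}+n_{00})
\]
satisfies $|F'|\le D+D'+4\kappa$. The same expression without primes, $F$, satisfies $|F|\le D$. Now $\omega'^1-\omega'^0$ is within $4s\norm{U-U'}$ of $(s'/s)(\omega^1-\omega^0)$, and $\xi'^1-\xi'^0$ is within $2r\norm{U-U'}$ of $(r'/r)(\xi^1-\xi^0)$. Hence
\[
\Big|F'-\frac{r'}rF-\Big(\frac{s'}s-\frac{r'}r\Big)W\Big|\le8sr\norm{U-U'},
\]
and the claim follows.
\end{proof}

\begin{lemma}\label{lem:family}
Suppose a definable map assigns to each $(a,\lambda)$ in its domain a number $s>0$ and a twisted $(s,\lambda)$-triple. There is $C$, depending also on this map, with the following property. For each $a$, all but at most $C$ of the intervals $I_j$ contained in the domain have a point $\lambda$ at which
\[
sr^2\le C(r+\Var_jX)\,D.
\]
\end{lemma}

\begin{proof}
By (F2), $\sum_j\Var_jU\le C$. Using also (F5), we may discard boundedly many intervals and assume that $\Var_jU\le\delta/400$ and $\Var_j\log s\le C$. Let $V=\Var_jX$; it is finite after discarding the intervals on which a coordinate of $X$ is not monotone.

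Divide $I_j$ into $l$ parts whose endpoints have ratio $2^{1/l}$. On at least one part, the values at the two endpoints satisfy
\[
\norm{U-U'}\le\frac\delta{100\,l},\qquad\norm{X-X'}\le\frac{4V}l,\qquad\Big|\log\frac{s'}s\Big|\le\frac{4C}l,
\]
since each inequality fails on at most $l/4$ parts. If $l$ is at least a constant $l_0$, then $s/2\le s'\le2s$, $r'\le2r$, and $|s'/s-r'/r|=(s'/s)(2^{1/l}-1)\ge1/(3l)$. Lemma~\ref{lem:two} gives, for a constant $C'$,
\[
\frac{\delta sr}{3l}\le3D+D'+\frac{\delta sr}{12\,l}+\frac{C'Vs}{l^2}.
\]
Choose $l=l_0+\lceil12C'V/(\delta\inf_{I_j}r)\rceil$. Then $\max\{D,D'\}\ge\delta sr/(24l)$. As $s$ and $r$ vary by bounded factors on $I_j$, one of the two endpoints has the required property.
\end{proof}

\begin{proposition}\label{pr:angle}
Let $\delta\in(0,1)$. For each $\zeta\in\R^d$ there is a set $\cE_\delta(\zeta)$, covered by at most $C$ dyadic intervals, with the following property. For all $s,\varrho>0$ there is a nonincreasing $\psi:(0,\infty)\to[0,\infty)$ such that $\int_0^\infty\psi\le C\varrho/s$ and
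\begin{equation}\label{eq:angle}
|W|\le4\delta\lambda s^2+\psi(\lambda)D
\end{equation}
for every $(s,\lambda)$-triple with $\lambda\notin\cE_\delta(\zeta)$ and $\max_i\norm{\xi^i-\zeta}\le\varrho$.
\end{proposition}

\begin{proof}
For $\eps>0$, let $\cE(\zeta,\eps)$ be the set of $\lambda$ for which there are $s>0$ and a twisted $(s,\lambda)$-triple with
\begin{equation}\label{eq:exc}
(r+\norm{\xi^0-\zeta})\,D<\eps sr^2.
\end{equation}
Select these definably in $(a,\lambda)$, where $a$ includes both $\zeta$ and $\eps$. The constants below are therefore independent of $\zeta$ and $\eps$. By (F2) and (F5), on all but boundedly many $I_j\subset\cE(\zeta,\eps)$ the coordinates of $X$ are monotone and $r+\norm{\xi^0-\zeta}$ varies by a bounded factor. On these intervals, $\Var_jX\le C(r+\norm{\xi^0-\zeta})$ at every point. By Lemma~\ref{lem:family}, all but boundedly many of them contain a point where $sr^2\le C_1(r+\norm{\xi^0-\zeta})D$, with a constant $C_1$.

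For $\eps=1/C_1$ this contradicts \eqref{eq:exc}. Thus $\cE_\delta(\zeta):=\cE(\zeta,1/C_1)$ contains boundedly many dyadic intervals. It has boundedly many components by (F2), so it is covered by at most $C$ dyadic intervals.

Now let $a$ include $(\zeta,s,\varrho)$. Among the twisted $(s,\lambda)$-triples with $\max_i\norm{\xi^i-\zeta}\le\varrho$, when there are any, select definably one that minimizes $D$. It exists because $\Gamma$ is closed. Let $\mathcal J$ be the set of $j$ such that $2^js<2\varrho/\delta$ and $I_j$ lies in the domain of this selection. By (F2), $\sum_{j\in\mathcal J}\Var_jX\le C\varrho$. Apply Lemma~\ref{lem:family} to the selection. Put $\kappa_j=2C_1\varrho/\delta$ for its exceptional $j\in\mathcal J$, and $\kappa_j=C(2^{j+1}s+\Var_jX)$ for the other $j\in\mathcal J$. Then
\[
\psi(\lambda):=\frac4s\sum_{j\in\mathcal J,\ 2^j\ge\lambda}2^{-j}\kappa_j
\]
is nonincreasing, and its integral is $(4/s)\sum_j\kappa_j\le C\varrho/s$.

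Take a triple as in the statement with $|W|>4\delta\lambda s^2$, and let $2^{j-1}<\lambda\le2^j$. Since $|W|\le4s\varrho$, we have $\lambda s<\varrho/\delta$. The same points form a twisted $(s,\lambda')$-triple for each $\lambda'\in[\lambda,2^{j+1}]$. Hence $j\in\mathcal J$. We also have $\lambda^2s^3\le\kappa_jD$. For exceptional $j$ this holds because \eqref{eq:exc} fails, and for the other $j$ it follows from Lemma~\ref{lem:family} and the minimality of the selection. Therefore $|W|\le2\lambda s^2\le2\kappa_jD/(\lambda s)\le\psi(\lambda)D$.
\end{proof}

The next result applies this to a run. It says that a stretch of iterates can be confined to a ball much smaller than its length only by moving at one of the exceptional time scales.

\begin{proposition}\label{pr:block}
For each $K\ge1$ there are constants $\delta,\eps\in(0,1)$ with the following property. Suppose that $t\ge1/\eps$, $N>4t$, $s:=S(N,t)>0$, $\zeta\in\R^d$, and
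\begin{equation}\label{eq:conf}
S(N,4t)\le Ks,\qquad\norm{\txi_i-\zeta}\le\eps ts\quad\text{for }|i-N|\le4t.
\end{equation}
Then there are integers $L\in\cE_\delta(\zeta)\cap[\eps\sqrt t,t]$, $h\in[1,L]$ and $k\in[N-3t,N+3t]$ such that $\norm{\xi_{k+h}-\xi_k}\ge\eps sL$.
\end{proposition}

\begin{proof}
Shift the indices so that $N=0$. We will take $\delta=\Lambda^{-3}$ with $\Lambda$ large, and then $\eps$ small. In this proof, $C,c_1,c_2$ depend only on $c_0,C_0,K$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eps\to0$, uniformly, for fixed $\Lambda$. In particular, $1/t=o(1)$.

For $1\le L\le t$, use the probability weights $\nu_i^L=2(L+1-i)/(L(L+1))\le2/L$, $1\le i\le L$, to define
\begin{equation}\label{eq:avg}
\bw_k(L)=\sum_{i=1}^L\nu_i^L\omega_{k+i}=\frac2{L(L+1)}\sum_{h=1}^L(\xi_k-\xi_{k+h}).
\end{equation}

\emph{Step 1: averaging over about $\sqrt t$ steps preserves a fixed part of the speed.} Fix $L$, and put
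\[
V_k=\frac12\sum_{i,j}\nu_i^L\nu_j^L\norm{\xi_{k+i}-\xi_{k+j}}^2+\sum_i\nu_i^L\eta_{k+i},\qquad E_k=\sum_i\nu_i^L\norm{\omega_{k+i}}^2,\qquad\bar e_k=\sum_i\nu_i^L\hat e_{k+i}.
\]
Multiply \eqref{eq:pair} for the pair $(k+i,k+j)$ by $\nu_i^L\nu_j^L/2$ and sum. By the variance identity, \eqref{hpe1}, and the bound $\norm{\bar e_k}^2\le CE_k$ from \eqref{hpe2},
\[
V_k-V_{k-1}\le-c_0E_k+\norm{\bar e_k}^2-\norm{\bar e_k+\bw_k(L)}^2\le-\frac{c_0}2E_k+C\norm{\bw_k(L)}^2.
\]
Since $0\le V_k\le CL\sum_{i=1}^L\norm{\omega_{k+i}}^2$, some $k_0\in[-3t,-2t)$ has $V_{k_0}\le CL^2s^2$. Also $\sum_{k_0<k<t}E_k\ge ts^2$. Summation gives
\[
\frac{c_0}2ts^2\le CL^2s^2+C\sum_{-3t<k<t}\norm{\bw_k(L)}^2.
\]
Take $L=L_0:=\lfloor c_1\sqrt t\rfloor$ with $c_1$ small. Then the last sum is at least $ts^2/C$. Each of its terms is at most $Cs^2$, by Lemma~\ref{lem:chord} and \eqref{eq:avg}. Hence, for some $c_2>0$, at least $c_2t$ indices $k\in(-3t,t)$ satisfy
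\begin{equation}\label{eq:speed}
\norm{\bw_k(L_0)}\ge c_2s.
\end{equation}

\emph{Step 2: choice of a base index.} Let $\psi$ be given by Proposition~\ref{pr:angle} with $\Lambda s$ in place of $s$ and $\varrho=\eps ts$. Then $\int\psi=o(1)t$. Write $\bar h=\max\{h,L_0\}$ and $\pi(h)=\psi(\bar h)/\bar h^2$, a nonincreasing function of $h$. For $|i|\le3t$, put
\[
\mu_i=s^{-2}\sum_{|j|\le3t,\ |i-j|\le t}\pi(|i-j|)D_{ij}.
\]
Lemma~\ref{lem:chord} and $h^2+t\le C\bar h^2$ yield
\[
\sum_i\mu_i\le C\sum_{h=1}^t\pi(h)(h^2+t)\le C\sum_{h=1}^t\psi(h)=o(1)t.
\]
Recall the one-sided Hardy--Littlewood inequality: if $a_i\ge0$ and $\kappa>0$, at most $\kappa^{-1}\sum a_i$ indices $k$ have $\sum_{i=k}^{k+l}a_i>\kappa(l+1)$ for some $l\ge0$. (Cover these indices from left to right by disjoint intervals of this kind.) Apply it to $(\norm{\omega_i}^2)_{|i|\le3t}$ and to $(\mu_i)_{|i|\le3t}$, with thresholds that each exclude at most $c_2t/3$ indices. We obtain $k\in(-3t,t)$ satisfying \eqref{eq:speed} and
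\begin{equation}\label{eq:base}
\sum_{i=k}^{k+l}\norm{\omega_i}^2\le C(l+1)s^2,\qquad\sum_{i=k}^{k+l}\mu_i\le o(1)(l+1)\qquad(0\le l\le t).
\end{equation}
Fix this $k$ and write $\bw(L)=\bw_k(L)$.

\emph{Step 3: approximate orthogonality.} We claim that, for $\Lambda$ large and $\eps$ small,
\begin{equation}\label{eq:orth}
|\inner{\bw(L')-\omega_k}{\bw(L)}|\le Cs^2/\Lambda\qquad\text{if }L_0\le L'\le L\le t\text{ and }L\notin\cE_\delta(\zeta).
\end{equation}
Choose independent random indices $i$ and $j$, where $i-k$ has law $\nu^{L'}$ and $j-k$ is uniform on $\{1,\dots,L\}$. Let $W=\inner{\omega_i-\omega_k}{\txi_j-\txi_k}$. By \eqref{eq:base} and \eqref{hpe2},
\[
\norm{\omega_k}^2+\E\norm{\omega_i}^2+\E\norm{\omega_j}^2\le Cs^2,\qquad\max_{k\le l\le k+L}\norm{\txi_l-\txi_k}\le CsL.
\]
So $\E W^2\le Cs^4L^2$. For $\Lambda\ge C$, the points $P_k,P_i,P_j$ form a $(\Lambda s,L)$-triple outside an event of probability at most $C/\Lambda^2$. Use the Cauchy--Schwarz inequality on that event and \eqref{eq:angle} on its complement:
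\[
\E|W|\le Cs^2L/\Lambda+\psi(L)\,\E(D_{ki}+D_{kj}+D_{ij}).
\]
Since $\psi(L)=L^2\pi(L)\le L'^2\pi(L')$, the last term is at most $s^2(2L'\mu_k+L\mu_k+L\,\E\mu_i)$. This is $o(1)s^2L$ by \eqref{eq:base}. On the other hand, independence gives
\[
\E W=\Big\langle\bw(L')-\omega_k,\ -\frac{L+1}2\bw(L)+\E e_j-e_k\Big\rangle.
\]
The terms $\E e_j-e_k$ contribute at most $Cs^2=o(1)s^2L$ in absolute value. This proves \eqref{eq:orth}.

\emph{Step 4: counting dimensions.} By \eqref{eq:avg},
\[
\bw(L+1)=\frac L{L+2}\bw(L)+\frac{2(\xi_k-\xi_{k+L+1})}{(L+1)(L+2)}.
\]
With \eqref{eq:base}, this gives $\norm{\bw(L+1)-\bw(L)}\le Cs/L=o(1)s$ for $L_0\le L<t$. By \eqref{eq:conf} and \eqref{hpe2}, $\norm{\xi_{k+h}-\xi_k}\le2\eps ts+C\sqrt t\,s$ for $h\le t$. So $\norm{\bw(t)}=o(1)s$, and there is a first $L_1\in(L_0,t]$ with $\norm{\bw(L_1)}<c_2s/2$.

Suppose that no integer in $[L_0,L_1)$ belongs to $\cE_\delta(\zeta)$. On this range, $\norm{\bw(L)}$ goes from at least $c_2s$ to $(c_2/2+o(1))s$ in increments of size $o(1)s$. Thus there are $L_0=\ell_0<\dots<\ell_{d+1}<L_1$ such that each vector $\chi_i=\bw(\ell_{i-1})-\bw(\ell_i)$ has norm at least $c_2s/(2d+4)$. For $i<j$, the product $\inner{\chi_i}{\chi_j}$ is a signed sum of four products of the form \eqref{eq:orth}, so $|\inner{\chi_i}{\chi_j}|\le4Cs^2/\Lambda$. Fix $\Lambda$ with $4dC/\Lambda<c_2^2/(2d+4)^2$. The Gram matrix of the $d+1$ vectors $\chi_i\in\R^d$ is then strictly diagonally dominant, hence nonsingular. This is impossible.

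Therefore some integer $L\in[L_0,L_1)$ lies in $\cE_\delta(\zeta)$. As $\norm{\bw(L)}\ge c_2s/2$, formula \eqref{eq:avg} gives $h\le L$ with $\norm{\xi_{k+h}-\xi_k}\ge c_2sL/4$. For small $\eps$, this is the assertion.
\end{proof}

We can now prove the mean value inequality.

\begin{theorem}\label{th:mean}
For all integers $1\le t<N$,
\[
\norm{\omega_N}^2\le\frac Ct\sum_{|i-N|\le t}\norm{\omega_i}^2.
\]
\end{theorem}

\begin{proof}
Let $J$ be the largest integer with $4^J\le t$, and put $S_j=S(N,4^j)$ for $0\le j\le J$. Since $\norm{\omega_N}\le S_0$ and $S_J\le2S(N,t)$, it suffices to show that $S_0\le CS_J$. The sequence $4^jS_j^2$ is nondecreasing, so $S_j\le2S_{j+1}$, and we may assume that $S_J>0$.

Call $j<J$ a \emph{record} if $S_j>S_i$ for all $j<i\le J$. For any $u\in(S_J,S_0]$, the largest $j$ with $S_j\ge u$ is a record, and $S_j<2u$. Hence it is enough to cover the record values by at most $C$ intervals of the form $[u,Cu]$.

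Take $\delta,\eps$ from Proposition~\ref{pr:block} with $K=1$, and let $\zeta=\xi_N$. For a record $j$, we now write $t=4^j$ and $s=S_j$. Then
\begin{equation}\label{eq:rec}
\sum_{|i-N|\le4t}\norm{\omega_i}^2\le4ts^2.
\end{equation}
By ignoring boundedly many records, we may assume that $t$ exceeds any given constant. There are two cases.

\emph{Case 1: $\norm{\txi_i-\xi_N}\le\eps ts$ whenever $|i-N|\le4t$.} Take $L,h,k$ from Proposition~\ref{pr:block}, and put $\ell=\min\{\lceil\log_2(L/\eps)\rceil,J-1\}$. Then $t\le4^\ell\le4L^2/\eps^2$. Lemma~\ref{lem:chord}, with $4^\ell$ in place of $t$, gives
\[
\eps^2s^2L^2\le\norm{\xi_{k+h}-\xi_k}^2\le CL^2S_{\ell+1}^2.
\]
As $j\le\ell$ is a record, $S_{\ell+1}\le s\le CS_{\ell+1}$. Since $L\in\cE_\delta(\xi_N)$, the index $\ell$ takes at most $C$ values. This covers the records of Case 1.

\emph{Case 2: $\norm{\txi_i-\xi_N}>\eps ts$ for some $i$ with $h:=|i-N|\le4t$.} By \eqref{eq:rec} and \eqref{hpe2}, $\norm{e_i}\le C\sqrt t\,s$. Summing \eqref{eq:pair} over the pairs $(l,l+h)$ with $N-h<l\le N$ gives
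\[
\norm{\xi_{N+h}-\xi_N}^2\le\norm{\xi_N-\xi_{N-h}}^2+Cts^2.
\]
Since $t$ is large, we obtain $\norm{\xi_{N-h}-\xi_N}\ge\eps ts/2$, whichever the sign of $i-N$.

Consider the $\lfloor\eps^2t/64\rfloor$ consecutive indices $l$ starting at $N-h$. By \eqref{eq:rec} and the Cauchy--Schwarz inequality, they satisfy $\norm{\xi_l-\xi_{N-h}}\le\eps ts/4$, so all of them are smaller than $N$. By \eqref{eq:rec} again, one of them, $k$, satisfies
\begin{equation}\label{eq:far}
N-4t\le k<N,\qquad\norm{\omega_k}\le Cs,\qquad\norm\chi\ge\eps ts/4,\quad\text{where }\chi:=\xi_k-\xi_N.
\end{equation}

Let $(t,s,k,\chi)$ and $(t',s',k',\chi')$ come from two records of Case 2 with $s'\ge\Theta s$, where $\Theta>1$. Then $t'<t$, so $t's'^2\le ts^2$ and $t's'\le ts/\Theta$. For $k'<l\le N$, the vector $\txi_l-\txi_k$ is within $Ct's'$ of $-\chi$. Over the same range, $\sum_l\omega_l=\chi'$ and $\sum_l\norm{\omega_l-\omega_k}\le Ct's'$. Summing the inequalities $\inner{\omega_l-\omega_k}{\txi_l-\txi_k}\ge0$ and using \eqref{eq:far}, we get
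\[
\inner{\chi'}\chi\le4t'\norm{\omega_k}\norm\chi+C(t's')^2\le\frac{C_2}\Theta\norm\chi\norm{\chi'},
\]
with a constant $C_2\ge1$ independent of $\Theta$. For $\Theta=2C_2$, the unit vectors $\chi/\norm\chi$ and $\chi'/\norm{\chi'}$ are at distance at least $1$. The unit sphere of $\R^d$ contains at most $3^d$ points with pairwise distances at least $1$. So there are at most $3^d$ record values of Case 2 with pairwise ratios at least $\Theta$. A greedy choice covers all record values of Case 2 by at most $3^d$ intervals $[u,\Theta u]$.
\end{proof}

\subsection{Last-iterate convergence rates of Algorithm 1}

Recall from Lemma~\ref{lem:hpe} that, for every $k\ge1$,
\[
u_k\in\partial f(\tx_k)-A^*\tg_k,\qquad v_k\in\partial g(y_k)-B^*\tg_k,\qquad w_k=A\tx_k+By_k-b.
\]

\begin{theorem}[Global last-iterate rate]\label{th:last}
Under Assumptions 1 and 2, there is a constant $\mathcal C$, depending only on $f$, $g$, $m$ and $(\tau,\theta,\tilde\sigma,\hat\sigma)$, such that every run satisfies
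\[
\norm{(u_k,v_k,w_k)}\le\mathcal C\sqrt{\frac{\lambda_Md_0}k}\qquad\text{for every }k\ge1.
\]
\end{theorem}

\begin{proof}
Summing \eqref{eq:fejer} gives $\sum_{i\ge1}\norm{\omega_i}^2\le(1+C_0)d_0/c_0$. Since $R_k^2\le\lambda_M\norm{\omega_k}^2$, this settles $k=1$. For $k\ge2$, apply Theorem~\ref{th:mean} with $N=k$ and $t=k-1$.
\end{proof}

\begin{remark}
If $(f,g)$ ranges over a definable family, one constant $\mathcal C$ serves the whole family, because its parameters can be included in $a$. For the total variation problem of \cite{AG}, for example, $\mathcal C$ depends only on the image size and on $(\tau,\theta,\tilde\sigma,\hat\sigma)$. The instances of \cite[Theorem 1]{CSYZZ} lie in one semialgebraic family, so the order $1/\sqrt k$ cannot be improved in a bound with this uniformity.
\end{remark}

\begin{theorem}[Asymptotic last-iterate rate]\label{th:fast}
Let Assumptions 1 and 2 hold, and let $F^*$ be the optimal value of \eqref{optl}. For every run there is $\alpha\in(0,1)$ such that
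\begin{gather*}
\norm{(u_k,v_k,w_k)}+|f(\tx_k)+g(y_k)-F^*|=\cO\big(k^{-1/(1-\alpha)}\big),\\
\sum_{i>k}\norm{z_i-z_{i-1}}_M=\cO\big(k^{-\alpha/(1-\alpha)}\big).
\end{gather*}
These estimates hold for every $\alpha\in(0,1)$ for which
\begin{equation}\label{eq:eb}
\dist_M(\tz_k,T^{-1}(0))=\cO(R_k^\alpha).
\end{equation}
\end{theorem}

\begin{proof}
Here constants may depend on the run. By \eqref{eq:fejer} and \eqref{hpe2}, $\{\xi_k\}$ is bounded and $\omega_k$, $e_k$, $\eta_k$ tend to zero. Since $\Gamma$ is closed, a cluster point $\xi_\infty$ of $\{\xi_k\}$ lies in $Z$. Then \eqref{eq:fejer} gives $\xi_k\to\xi_\infty$.

Apply (F4) on the intersection of $\Gamma$ with a closed ball containing all $P_k$. For some $\alpha\in(0,1)$, we get
\[
\dist(\txi_k,Z)\le C\norm{\omega_k}^\alpha.
\]
This also holds for any $\alpha$ satisfying \eqref{eq:eb}. For $\xi^*\in Z$, inequality \eqref{eq:fejer} gives $\norm{\xi_\infty-\xi^*}\le\norm{\xi_k-\xi^*}+\sqrt{\eta_k}$. Therefore
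\begin{equation}\label{eq:near}
\norm{\txi_k-\xi_\infty}\le2\dist(\txi_k,Z)+\norm{e_k}+\sqrt{\eta_k}\le C\norm{\omega_k}^\alpha.
\end{equation}

Let $\nu=1/(1-\alpha)$, and suppose that $k^\nu\norm{\omega_k}$ is unbounded. For each integer $l\ge1$, let $N=N(l)$ maximize $\min\{k,l\}^\nu\norm{\omega_k}$ over $k$. A maximizer exists because $\omega_k\to0$. As $l\to\infty$, we have $N^\nu\norm{\omega_N}\to\infty$, and hence $N\to\infty$. By maximality,
\[
\norm{\omega_i}\le2^\nu\norm{\omega_N}\qquad\text{for all }i\ge N/2.
\]
Put $t=\lfloor N/8\rfloor$ and $s=S(N,t)$. Theorem~\ref{th:mean} gives $\norm{\omega_N}\le Cs$, so $S(N,4t)\le Ks$ with $K$ independent of $l$. By \eqref{eq:near},
\[
\max_{|i-N|\le4t}\frac{\norm{\txi_i-\xi_\infty}}{ts}\le\frac C{N\norm{\omega_N}^{1-\alpha}}\longrightarrow0.
\]
Thus Proposition~\ref{pr:block} applies with $\zeta=\xi_\infty$ for all large $l$. It shows that $\cE_\delta(\xi_\infty)$ meets $[\eps\sqrt t,t]$ for arbitrarily large $t$, although this set is bounded. Hence $\norm{\omega_k}=\cO(k^{-\nu})$, which proves the estimates for the residual and for the sum.

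Finally, let $z^*=(x^*,y^*,\gamma^*)\in T^{-1}(0)$. The subgradient inequalities at $z^*$ and at $\tz_k$ give
\[
0\le f(\tx_k)+g(y_k)-F^*-\inner{\gamma^*}{w_k}\le\inner{\omega_k}{\txi_k-M^{1/2}z^*}.
\]
Since $\{\txi_k\}$ is bounded, the objective error is $\cO(\norm{\omega_k})$.
\end{proof}

\begin{remark}
Suppose that $M$ is positive definite.

(a) The sequence $\{z_k\}$ has finite length and is within $\cO(k^{-\alpha/(1-\alpha)})$ of its limit, which is a zero of $T$. This is twice the exponent of \cite{BLT}, and it holds with fixed relative errors.

(b) The proof of Theorem~\ref{th:fast} uses only a bounded part of the graph of $T$. So it suffices that the graphs of $\partial f$ and $\partial g$ meet each ball in a definable set. This includes $\ell_1$-regularized logistic regression.
\end{remark}

\section{Examples}\label{sec:ex}

We first show that the exponent in Theorem~\ref{th:fast} is sharp for every $(\tau,\theta)$ in \eqref{def:Reg}. Let $\alpha\in(0,1)$ be rational and $q=1+1/\alpha$. In dimensions $n=p=m=1$, take
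\[
f(x)=|x|^q/q,\qquad g(y)=y^2,\qquad A=B=b=0,\qquad G=H=1,
\]
with $x_0>0$, $y_0=0$ and exact steps. Then $x_{k-1}=x_k+x_k^{q-1}$, so $x_k^{2-q}-x_{k-1}^{2-q}\to q-2$. As $R_k=x_k^{q-1}$, condition \eqref{eq:eb} holds, and $R_k$ has exact order $k^{-1/(1-\alpha)}$. In particular, no single exponent larger than $1$ serves all semialgebraic problems.

The next result shows that Assumption 2 cannot be dropped from Theorem~\ref{th:fast}. It combines, in one instance, slow spirals of the kind used in \cite{CSYZZ,DY}.

\begin{proposition}
Let $\eps_k\to0$. There is a convex Lipschitz function $f$ on $\R^2$ such that the problem $\min\{f(x)+y^2:x^{(2)}=0\}$ satisfies Assumption 1, and the exact run with $(\tau,\theta)=(0,1)$, $\beta=1$, $G=I$, $H=0$, $z_0=0$ has $R_k>\eps_k/\sqrt k$ for infinitely many $k$.
\end{proposition}

\begin{proof}
Here $B=0$ and $y_k=0$, so we omit $y$. The iteration is the proximal point method $z_k=(I+T)^{-1}z_{k-1}$. Thus $R_k$ is nonincreasing, and $z_k$ converges to a zero of $T$ with nonincreasing distance to each zero.

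Let $\mathcal F$ be the set of nonnegative convex $1$-Lipschitz functions on $\R^2$ that vanish somewhere on $\Sigma=[-1,1]\times\{0\}$. It is a compact metrizable space under locally uniform convergence. Each $f\in\mathcal F$ satisfies Assumption 1 with $\gamma^*=0$, and each $z_k$ depends continuously on $f$. So the set
\[
\mathcal U_l=\{f\in\mathcal F:R_k>\eps_k/\sqrt k\text{ for some }k\ge l\}
\]
is open. By Baire's theorem, it suffices to show that it is dense.

Given $f\in\mathcal F$, approximate it by $f_0=\max\{f-c,\,c|x^{(2)}|\}$ with $c>0$ small. Near a zero of $f$ in $\Sigma$, we have $f_0=c|x^{(2)}|$. Hence we can choose $x^*\in\Sigma$ and $\varrho\in(0,c/2)$ such that this equality holds within distance $\varrho$ of $x^*$, and $z^*=(x^*,0)$ is at distance more than $\varrho$ from the limit of the run for $f_0$.

Let $f_\vartheta\in\mathcal F$ be obtained by rotating $f_0$ about $x^*$ through a small angle $\vartheta>0$, and put $e=(\cos\vartheta,\sin\vartheta)$. For this function, suppose that $(u,w)\in T(x,\gamma)$, $\norm{(x,\gamma)-z^*}<\varrho$ and $\norm{(u,w)}<\varrho$. The subgradient $u+(0,\gamma)$ has norm less than $c$. This forces, for some $\chi\in\R$,
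\begin{equation}\label{eq:spiral}
x=x^*+\chi e,\qquad\inner ue=-\gamma\sin\vartheta,\qquad w=\chi\sin\vartheta.
\end{equation}
So $z^*$ is an isolated zero of $T$. The zero set is convex, so $z^*$ is the only zero.

By continuity, for small $\vartheta$ some iterate has $\norm{z_k-z^*}>\varrho$ and $R_k<\varrho/4$. The first index $j$ with $\norm{z_j-z^*}<\varrho$ therefore has $\norm{z_j-z^*}\ge3\varrho/4$. For $k>j$, relations \eqref{eq:spiral} give
\[
R_k=\sin\vartheta\,\norm{z_k-z^*},\qquad\norm{z_{k-1}-z^*}^2=(1+\sin^2\vartheta)\norm{z_k-z^*}^2.
\]
At $k=j+\lceil\sin^{-2}\vartheta\rceil$, we obtain $\sqrt kR_k\ge\varrho/4$. Hence $f_\vartheta\in\mathcal U_l$ for all small $\vartheta$.
\end{proof}

\section{Final remarks}\label{sec:fin}

For objectives definable in a polynomially bounded structure, the best-iterate bound of Adona and Gon\c calves holds at the last iterate, and along each run the residual is $\cO(k^{-\nu})$ with $\nu>1$. Both results allow all the error tolerances and acceleration parameters of \cite{AG}. The residual estimates use the algorithm only through Lemma~\ref{lem:hpe}. They therefore apply to any method satisfying \eqref{hpe1} and \eqref{hpe2} on a closed definable monotone graph with a zero, with $d_0+\eta_0$ in place of $d_0$.

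Our constants come from finiteness theorems and are not explicit. We have not determined whether Theorem~\ref{th:last} holds without Assumption 2, or whether the last iterate of the inexact method has residual $o(1/k)$ in o-minimal structures that contain the exponential function.

\end{document}
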